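# Perturbed distance functions and smooth extensions with the same Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract** If $J$ is a 1-Lipschitz function on a closed subset $S$ of a Banach space $X$, the Fréchet subdifferentials of the perturbed distance functions $d_S^{J}$ and $d_S^{-J}$ restrict the derivative that a 1-Lipschitz extension of $J$ can have on $S$. For $X$ separable or superreflexive, we determine when this is the only obstruction. Every Whitney jet obeying the restriction has a 1-Lipschitz extension of class $C^1$ if and only if $X^*$ is locally uniformly rotund and any two sequences of unit vectors with $\|v_m+w_n\|\to2$ are normed in the limit by one functional. If moreover $X$ is strictly convex or finite-dimensional, the same condition decides the $C^1$ case of an approximation problem of Deville and Mudarra. A separable space has an equivalent norm with these extension properties exactly when it is reflexive.

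**Keywords** Perturbed distance function · Fréchet subdifferential · Lipschitz extension · Whitney extension · Reflexivity

**Mathematics Subject Classification** 49J52 · 46B20 · 46T20 · 46B10

## 1 Introduction

Throughout, $X$ is a real Banach space and $S\subset X$ is nonempty and closed. A function $J:S\to\mathbb R$ determines the perturbed distance function
$$d_S^J(x)=\inf_{y\in S}\{J(y)+\|x-y\|\},\qquad x\in X. \tag{1.1}$$
The minimization problem in (1.1), denoted by $\min_J(x,S)$, goes back to Baranger [2]. Wang, Li and Xu [20] computed the Fréchet and proximal subdifferentials of $d_S^J$ at points where $d_S^J=J$. They assumed that the problem is well-posed and that the center Lipschitz constant of $J$ is less than 1. Nam and Cuong [17] treated more general infimal convolutions.

We are concerned with the borderline constant 1. If $J$ is 1-Lipschitz, then $d_S^J$ and $-d_S^{-J}$ are its largest and smallest 1-Lipschitz extensions [15]. So if a 1-Lipschitz extension has Fréchet derivative $g(x)$ at $x\in S$, then
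$$g(x)\in\partial^Fd_S^{J}(x)\quad\text{and}\quad -g(x)\in\partial^Fd_S^{-J}(x). \tag{1.2}$$
This suggests two properties of a norm, which we name after Whitney [21] and McShane.

**(W)** Whenever $J$ is 1-Lipschitz on a closed set $S$ and $g$ is a Whitney derivative of $J$ (Definition 2.1) satisfying (1.2) on $S$, there is a 1-Lipschitz $u\in C^1(X)$ with $u=J$ and $u'=g$ on $S$.

**(M)** Every 1-Lipschitz function on a closed set $S$ has a 1-Lipschitz extension to $X$ that is $C^1$ on $X\setminus S$.

The $C^1$ extension theorems in Banach spaces of [1, 12] enlarge the Lipschitz constant. Deck and Mudarra [6] obtain sharp constants for convex jets. Deville and Mudarra [8, Problem 1.1] asked whether a Lipschitz function on the closure of an open set $\Omega$ can be uniformly approximated by functions that are $C^k$ in $\Omega$, have the same boundary values, and have no larger Lipschitz constant. They proved this for finite-dimensional spaces, Hilbert spaces ($k=1$ in the nonseparable case) and $c_0(\Gamma)$, provided that the constant on $\partial\Omega$ is strictly smaller than that on $\overline\Omega$. For equal constants they gave a counterexample in the $\ell_1$-plane and a partial result in the Euclidean plane. In finite dimensions, closely related results are the $C^1$ critical subsolutions of Fathi and Siconolfi [9] and the regularity theorems in [4].

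The aim here is to identify the norms with these properties. The answer involves two conditions.

**(L)** $X^*$ is locally uniformly rotund.

**(N)** If $v_n,w_n$ are unit vectors and $\lim_{m,n\to\infty}\|v_m+w_n\|=2$, then there is $p\in X^*$ with $\|p\|=1$, $\langle p,v_n\rangle\to1$ and $\langle p,w_n\rangle\to1$.

For $X$ separable or superreflexive, we show that (W) holds if and only if (L) and (N) hold. In that case (M) holds too, and the problem of Deville and Mudarra has a positive answer for $k=1$. If in addition $X$ is strictly convex or finite-dimensional, all these statements are equivalent (Corollary 4.1). Uniformly smooth spaces of any density satisfy (L) and (N), so the positive results cover Hilbert spaces and $L_p(\mu)$, $1<p<\infty$.

Keeping the exact constant turns out to be a strong requirement. Each of (W) and (M) forces reflexivity, and every separable reflexive space can be renormed to have both (Theorem 5.1). In particular, no equivalent norm on $c_0$ has either property, although the theorem of [8] applies to $c_0$. Condition (L) alone is not enough, even on $\ell_2$ (Example 5.1).

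From [9] we borrow the plan of isolating the points where the extension is forced, creating slack elsewhere, and smoothing within that slack. The renorming adapts an argument of Odell and Schlumprecht [18].

## 2 Preliminaries

We write $\mathbb B^*$ for the closed unit ball of $X^*$, $\boldsymbol B(x,r)$ for an open ball in $X$, $d_S$ for the distance to $S$, and $\delta_S$ for the indicator function of $S$. Derivatives are Fréchet derivatives. The Fréchet subdifferential $\partial^Ff(x)$ consists of all $p\in X^*$ with
$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle p,h\rangle}{\|h\|}\ge0 .$$

Let $\operatorname{lip}f(x)$ be the limit, as $r\to0$, of the Lipschitz constant of $f$ on $\boldsymbol B(x,r)$. The function $f$ is *strictly differentiable* at $x$ with derivative $p$ if $\operatorname{lip}(f-p)(x)=0$. To verify this, it suffices to show that any sequences $z_n\ne z_n'$ tending to $x$ have a subsequence along which
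$$f(z_n')-f(z_n)\le\langle p,z_n'-z_n\rangle+o(\|z_n'-z_n\|). \tag{2.1}$$

**Definition 2.1** A continuous map $g:S\to X^*$ is a *Whitney derivative* of $J:S\to\mathbb R$ if, for each $x\in S$,
$$J(z)-J(y)-\langle g(x),z-y\rangle=o(\|z-y\|)\quad\text{as } y,z\to x\text{ in }S .$$

We need the following formula of Wang, Li and Xu [20, Corollary 3.2]. If $d_S^J(x)=J(x)$, and for some $L<1$ one has $|J(y)-J(x)|\le L\|y-x\|$ for all $y\in S$, then $\partial^Fd_S^J(x)=\partial^F(J+\delta_S)(x)\cap\mathbb B^*$.

*Remark 2.1* Suppose that $J$ satisfies this center Lipschitz condition at each $x\in S$, with a constant $L<1$ that may depend on $x$. Applying the formula to $J$ and $-J$ shows that every Whitney derivative with values in $\mathbb B^*$ satisfies (1.2).

Condition (L) is equivalent to the following statement, which is the form we use: for $p,q_n\in\mathbb B^*$ and unit vectors $v_n$,
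$$\langle p,v_n\rangle\to1\ \text{ and }\ \langle q_n,v_n\rangle\to1\quad\Longrightarrow\quad\|q_n-p\|\to0 . \tag{2.2}$$
Two sequences of unit vectors are called *aligned* if $\lim_{m,n\to\infty}\|v_m+w_n\|=2$.

*Remark 2.2* A uniformly smooth space satisfies (L) and (N). Indeed, its dual is uniformly convex. Given aligned sequences, let $q_{mn}$ be a unit functional norming $v_m+w_n$. Evaluating at $v_m$ and at $w_n$ gives $\|q_{mm}+q_{mn}\|\to2$ and $\|q_{mn}+q_{nn}\|\to2$. Hence $(q_{nn})$ is Cauchy, and its limit is the required $p$.

For a nonempty weak\* compact convex set $K\subset X^*$, put $\sigma_K(h)=\max_{q\in K}\langle q,h\rangle$. We call $f$ *$K$-Lipschitz* if $f(z)-f(y)\le\sigma_K(z-y)$ for all $y,z$ in its domain. Such a function on a set $V$ has the $K$-Lipschitz extension $z\mapsto\inf_{y\in V}\{f(y)+\sigma_K(z-y)\}$ to $X$.

## 3 Smooth extensions with the same Lipschitz constant

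### 3.1 Strict differentiability

Assume that $d_S^J$ is finite. A minimizing sequence $(y_n)$ of $\min_J(x,S)$ is called *remote* if $\inf_n\|x-y_n\|>0$. Its *directions* are the unit vectors $v_n=(x-y_n)/\|x-y_n\|$. For $0\le t\le\inf_n\|x-y_n\|$ we have
$$d_S^J(x-tv_n)\le J(y_n)+\|x-y_n\|-t=d_S^J(x)-t+o(1). \tag{3.1}$$
Let $R_S^J(x)$ be the set of all $p\in\mathbb B^*$ such that $\langle p,v_n\rangle\to1$ for the directions of every remote minimizing sequence. The first lemma is a classical observation when $J\equiv0$ (see [3]).

**Lemma 3.1** *For each $x\in X$, $\partial^Fd_S^J(x)\subset R_S^J(x)$.*

*Proof* Let $p\in\partial^Fd_S^J(x)$. Then $\|p\|\le1$, since $d_S^J$ is 1-Lipschitz. Given $\varepsilon>0$, for some small $t>0$ and all $n$,
$$d_S^J(x-tv_n)\ge d_S^J(x)-t\langle p,v_n\rangle-\varepsilon t .$$
Comparison with (3.1) gives $\liminf\langle p,v_n\rangle\ge1-\varepsilon$. □

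**Lemma 3.2** *Assume (L). Let $\phi:X\to\mathbb R$ be continuous, let $G=d_X^\phi$ be finite, and let $p\in R_X^\phi(x)$. Suppose that either $G(x)<\phi(x)$, or $\phi$ is strictly differentiable at $x$ with derivative $p$. Then $G$ is strictly differentiable at $x$ with derivative $p$.*

*Proof* Let $z_n\neq z_n'$ tend to $x$, and put $\delta_n=\|z_n'-z_n\|$. Choose $y_n$ with $\phi(y_n)+\|z_n-y_n\|\le G(z_n)+\delta_n^2$. This is a minimizing sequence at $x$. Passing to a subsequence, we may assume that it is remote or converges to $x$.

If it is remote, with directions $v_n$, let $q_n$ be a unit functional norming $z_n'-y_n$. Then $\langle q_n,v_n\rangle\to1$, so $q_n\to p$ by (2.2). Now (2.1) follows from
$$G(z_n')-G(z_n)\le\|z_n'-y_n\|-\|z_n-y_n\|+\delta_n^2\le\langle q_n,z_n'-z_n\rangle+\delta_n^2 .$$

If $y_n\to x$, then $G(x)=\phi(x)$, so $\phi$ is strictly differentiable at $x$. In this case (2.1) follows from
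$$G(z_n')-G(z_n)\le\phi(y_n+z_n'-z_n)-\phi(y_n)+\delta_n^2 .\qquad\square$$

The next lemma extends a jet by a min–max of affine functions.

**Lemma 3.3** *Assume (L). Let $J$ be 1-Lipschitz on $S$, with a Whitney derivative $g$ such that*
$$g(x)\in R_S^J(x)\quad\text{and}\quad-g(x)\in R_S^{-J}(x)\qquad\text{for each }x\in S. \tag{3.2}$$
*Then $J$ has a 1-Lipschitz extension $f$ to $X$ that is strictly differentiable at each $x\in S$, with $f'(x)=g(x)$.*

*Proof* For distinct $x,y\in S$, put $r=\|y-x\|$ and $e=(y-x)/r$, and choose a unit functional $j$ norming $e$. Let $t$ be the least number in $[0,1]$ with
$$\langle(1-t)g(x)+tj,\,y-x\rangle\ge J(y)-J(x).$$
It exists because $t=1$ qualifies. With $\mu=\min\{1,r\}$, define
$$q_{xy}=(1-\mu)\big((1-t)g(x)+tj\big)+\mu j\in\mathbb B^*,\qquad s_{xy}=\langle q_{xy},y-x\rangle-J(y)+J(x).$$
Then
$$s_{xy}\ge\min\{1,\|y-x\|\}\,\big(\|y-x\|-J(y)+J(x)\big)\ge0 . \tag{3.3}$$
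Set also $q_{xx}=g(x)$ and $s_{xx}=0$. Define
$$\ell_{xy}(z)=J(x)+\langle q_{xy},z-x\rangle-\tfrac12s_{xy},\qquad f(z)=\inf_{x\in S}\,\sup_{y\in S}\,\ell_{xy}(z).$$
Since $\ell_{xy}(x)=J(x)-\frac12s_{xy}$ and $\ell_{xy}(y)=J(y)+\frac12s_{xy}$, we have
$$J(y)-\|z-y\|\le\ell_{xy}(z)\le J(x)+\|z-x\| .$$
Thus $f$ is finite, 1-Lipschitz and equal to $J$ on $S$.

Fix $x_0\in S$ and put $p=g(x_0)$. Let $z_n\ne z_n'$ tend to $x_0$, with $\delta_n=\|z_n'-z_n\|$. Choose first $x_n$ and then $y_n$ in $S$ so that
$$\sup_y\ell_{x_ny}(z_n)\le f(z_n)+\delta_n^2,\qquad\sup_y\ell_{x_ny}(z_n')\le\ell_{x_ny_n}(z_n')+\delta_n^2 .$$
Write $q_n=q_{x_ny_n}$. Then $f(z_n')-f(z_n)\le\langle q_n,z_n'-z_n\rangle+2\delta_n^2$. So it suffices to prove that $q_n\to p$ along a subsequence.

All the functions involved are 1-Lipschitz. Hence
$$\sup_y\ell_{x_ny}(x_0)\to J(x_0)\quad\text{and}\quad\ell_{x_ny_n}(x_0)\to J(x_0). \tag{3.4}$$
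After passing to a subsequence, one of three cases occurs.

*Case 1: $\inf\|x_n-x_0\|>0$.* Taking $y=x_0$ in (3.4) gives $s_{x_nx_0}\to0$. By (3.3), $(x_n)$ is a remote minimizing sequence of $\min_J(x_0,S)$. Its directions $v_n$ satisfy $\langle p,v_n\rangle\to1$ by (3.2). The second limit in (3.4) gives
$$\langle q_n,x_0-x_n\rangle\ge J(x_0)-J(x_n)-o(1)=\|x_0-x_n\|-o(1).$$
So $\langle q_n,v_n\rangle\to1$, and $q_n\to p$ by (2.2).

*Case 2: $x_n\to x_0$ and $\inf\|y_n-x_0\|>0$.* The second limit in (3.4) gives $s_{x_ny_n}\to0$. By (3.3), $(y_n)$ is a remote minimizing sequence of $\min_{-J}(x_0,S)$. Thus $w_n=(y_n-x_0)/\|y_n-x_0\|$ satisfies $\langle p,w_n\rangle\to1$ by (3.2). Also
$$\langle q_n,y_n-x_n\rangle\ge J(y_n)-J(x_n)=\|y_n-x_n\|-o(1).$$
So $\langle q_n,w_n\rangle\to1$, and again $q_n\to p$.

*Case 3: $x_n\to x_0$ and $y_n\to x_0$.* Here $g(x_n)\to p$, so we may assume $x_n\ne y_n$. Let $e_n,j_n,t_n,\mu_n$ be the quantities attached to the pair $(x_n,y_n)$, and note that $\mu_n\to0$. If $\langle p,e_n\rangle\to1$, then $j_n\to p$ by (2.2), and hence $q_n\to p$. Otherwise we may assume $\sup_n\langle p,e_n\rangle<1$. The Whitney condition then gives
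$$t_n=\frac{\big(J(y_n)-J(x_n)-\langle g(x_n),y_n-x_n\rangle\big)^+}{\|y_n-x_n\|\,\big(1-\langle g(x_n),e_n\rangle\big)}\to0,$$
and $q_n\to p$ once more. □

### 3.2 Smoothing

Smooth approximation with control of the Lipschitz constant is treated in [10, Chapter 7], and in [16] for superreflexive spaces. We need it as a tool in the following form. The superreflexive part combines the envelopes of Lasry and Lions [14] with Kryštof's insertion argument [13].

**Lemma 3.4** *Suppose that $X$ is superreflexive, or is separable and satisfies (L). Let $f:X\to\mathbb R$ be $K$-Lipschitz and let $\delta>0$. Then there is $s\in C^1(X)$ with $|s-f|\le\delta$ and $s'(X)\subset K$.*

*Proof* *The separable case.* Put $k(h)=\max_{q\in K}\{\langle q,h\rangle-\lambda\|q\|^2\}$, with $\lambda>0$ so small that $\sigma_K-\delta/2\le k\le\sigma_K$. Let $q$ be a maximizer and $(q_n)$ a maximizing sequence. Testing with $(q+q_n)/2$ gives $2\|q\|^2+2\|q_n\|^2-\|q+q_n\|^2\to0$, so $q_n\to q$ by (L). The maximizer is therefore a norm continuous selection of $\partial k$. Hence $k\in C^1(X)$ and $k'(X)\subset K$.

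Let $\{x_n\}$ be dense in $X$, and set
$$a_n(z)=f(x_n)+k(z-x_n)-\delta/2,\qquad b_n(z)=f(x_n)-k(x_n-z)+\delta/2 .$$
These functions have derivatives in $K$, and
$$f-\delta\le\inf_na_n<f<\sup_nb_n\le f+\delta . \tag{3.5}$$
Let $\psi(t)=(t^+)^2/(1+t^2)$ and
$$\Psi(z,t)=\sum_n2^{-n}\big[\psi(t-a_n(z))-\psi(b_n(z)-t)\big].$$
The function $\Psi$ is $C^1$. By (3.5), $\partial_t\Psi>0$ everywhere, and $\Psi(z,f(z)-\delta)<0<\Psi(z,f(z)+\delta)$. So $\Psi(z,s(z))=0$ defines a $C^1$ function $s$ with $|s-f|\le\delta$. Implicit differentiation expresses $s'(z)$ as a countable convex combination of the $a_n'(z)$ and $b_n'(z)$. Thus $s'(z)\in K$.

*The superreflexive case.* Write $\Delta_hu(z)=u(z+h)+u(z-h)-2u(z)$. By [19] there are an equivalent norm $|\cdot|$ and constants $\alpha\in(1,2]$ and $C$ with $\Delta_h(|\cdot|^\alpha)\le C|h|^\alpha$. For large $N$, the functions
$$f_-(z)=\inf_y\{f(y)+N|z-y|^\alpha\},\qquad f_+(z)=\sup_y\{f(y)-N|z-y|^\alpha\}$$
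are $K$-Lipschitz and satisfy $f-\delta/2\le f_-\le f\le f_+\le f+\delta/2$. With $M=NC$ we have $\Delta_hf_-\le M|h|^\alpha$ and $\Delta_hf_+\ge-M|h|^\alpha$.

Let $\mathcal C$ be the family of real functions $u\le f_-$ with $\Delta_hu\ge-M|h|^\alpha$ for all $h$. It contains $f_+-\delta$. Its supremum $s$ belongs to $\mathcal C$, and $|s-f|\le\delta$. For each fixed $h$, the functions
$$s(\cdot+h)-\sigma_K(h)\quad\text{and}\quad\tfrac12\big(s(\cdot+h)+s(\cdot-h)-M|h|^\alpha\big)$$
also belong to $\mathcal C$, so they do not exceed $s$. Hence $s$ is $K$-Lipschitz and $|\Delta_hs|\le M|h|^\alpha$.

The last estimate shows that $2^n(s(z+2^{-n}h)-s(z))$ converges to an additive function $L_z(h)\le\sigma_K(h)$. It also gives $|s(z+h)-s(z)-L_z(h)|\le M'|h|^\alpha$, with $M'$ independent of $z$. Therefore $s'(z)=L_z\in K$, and $s'$ is uniformly continuous. □

**Lemma 3.5** *Let $X$ be as in Lemma 3.4, let $u:X\to\mathbb R$ be 1-Lipschitz, and let $W\subset X$ be open. Suppose that $\operatorname{lip}u\le1-\kappa$ on $W$, where $\kappa:W\to(0,1]$ is continuous. Then there is a 1-Lipschitz function $v$ on $X$ with the following properties.*

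(1) *$v$ is $C^1$ on $W$, $|v-u|\le\kappa$ on $W$, and $v=u$ off $W$.*

(2) *If $u$ is strictly differentiable at $x_0\notin W$, then $v'(x_0)=u'(x_0)$, and $v'(z)\to u'(x_0)$ as $z\to x_0$ in $W$.*

*Proof* Put $\rho=\min\{1,d_{X\setminus W}\}$, with $\rho=1$ if $W=X$. Decreasing $\kappa$, we may assume $\kappa\le\rho^2$. For $x\in W$, choose a ball $V_x=\boldsymbol B(x,r_x)$, with $r_x\le\rho(x)/2$, on which $\kappa(x)/2\le\kappa\le2\kappa(x)$.

Let $K_x$ be the weak\* closed convex hull of all Clarke subgradients of $u$ at points of $V_x$. By Lebourg's mean value theorem [5], $u$ is $K_x$-Lipschitz on $V_x$. Moreover,
$$K_x\subset(1-\kappa(z)/4)\,\mathbb B^*\quad\text{for each }z\in V_x. \tag{3.6}$$

We next build a partition of unity in the standard way (cf. [12]). Well-order $W$ by $\prec$, and put
$$C_{n,x}=\{z:d_{X\setminus V_x}(z)\ge1/n\}\setminus\bigcup_{y\prec x}V_y .$$
These sets cover $W$. For fixed $n$ they are at mutual distance at least $1/n$. Approximate the distance to $C_{n,x}$ by Lemma 3.4 and compose with a cutoff. This gives $C^1$ functions $\beta_{n,x}:X\to[0,1]$ that equal 1 near $C_{n,x}$, vanish at distance $1/(4n)$ or more from it, and have Lipschitz constants bounded in terms of $n$ alone. (Take $\beta_{n,x}=0$ if $C_{n,x}$ is empty.) Set
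$$\beta_n=\sum_x\beta_{n,x},\qquad\psi_{n,x}=\beta_{n,x}\prod_{m<n}(1-\beta_m).$$
Then $\{\psi_{n,x}\}$ is a locally finite $C^1$ partition of unity on $W$, with $\operatorname{supp}\psi_{n,x}\subset V_x$. For fixed $n$ the supports are disjoint, and $\|\psi_{n,x}'\|\le M_n$ for some $M_n\ge1$.

Apply Lemma 3.4 to a $K_x$-Lipschitz extension of $u|_{V_x}$. We obtain $s_{n,x}\in C^1(X)$, with derivative in $K_x$, such that $|s_{n,x}-u|\le2^{-n-3}\kappa(x)/M_n$ on $V_x$. Define $v=\sum\psi_{n,x}s_{n,x}$ on $W$ and $v=u$ off $W$. For $z\in W$ we have $|v(z)-u(z)|\le\kappa(z)$, and
$$v'(z)=\sum\psi_{n,x}(z)\,s_{n,x}'(z)+\sum\big(s_{n,x}(z)-u(z)\big)\psi_{n,x}'(z). \tag{3.7}$$
The second sum has norm at most $\kappa(z)/4$. So $\|v'(z)\|\le1$ by (3.6).

Since $|v-u|\le\rho^2$, the function $v$ is continuous on $X$. Splitting a segment at its first and last points outside $W$ shows that $v$ is 1-Lipschitz. This proves (1).

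For (2), the bound $|v(z)-u(z)|\le\|z-x_0\|^2$ gives $v'(x_0)=u'(x_0)$. If $z\in V_x$, then $\rho(x)\le2\rho(z)$, and so $V_x\subset\boldsymbol B(x_0,3\|z-x_0\|)$. By strict differentiability, all the sets $K_x$ occurring in (3.7) shrink in norm to $u'(x_0)$ as $z\to x_0$. Since $\kappa(z)\to0$, we get $v'(z)\to u'(x_0)$. □

### 3.3 The extension theorems

In this subsection, $X$ is separable or superreflexive and satisfies (L) and (N).

**Theorem 3.1** *Let $f:X\to\mathbb R$ be 1-Lipschitz, let $\Omega\subset X$ be open, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. Let $F$ be a relatively closed, possibly empty, subset of $\Omega$ at whose points $f$ is strictly differentiable. Then there is a 1-Lipschitz function $v$ on $X$, of class $C^1$ on $\Omega$, such that*
$$v=f\ \text{ on }F\cup(X\setminus\Omega),\qquad v'=f'\ \text{ on }F,\qquad|v-f|\le\varepsilon\ \text{ on }\Omega .$$

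*Proof* Let $\tilde\varepsilon$ equal $\varepsilon$ on $\Omega\setminus F$ and 0 elsewhere. Put $\eta=\frac12\big(\min\{1,d_X^{\tilde\varepsilon}\}\big)^2$. This function is continuous and is positive exactly on $\Omega\setminus F$. It is at most $1/2$, and at most $\varepsilon/2$ on $\Omega$. At points of $F$ it has strict derivative 0. Define
$$G=d_X^{f+\eta},\qquad H=-d_X^{\eta-f},\qquad A=\{x\in\Omega:G(x)=H(x)\}.$$
Then $f-\eta\le H\le f\le G\le f+\eta$. The set $A$ is relatively closed in $\Omega$ and contains $F$.

We claim that at each $x\in A$ the functions $G$ and $H$ are strictly differentiable with a common derivative.

If $x\in F$, put $p=f'(x)$. Since $G\ge f$ and $-H\ge-f$, with equality at $x$, we have $p\in\partial^FG(x)$ and $-p\in\partial^F(-H)(x)$. Lemmas 3.1 and 3.2 give the claim.

Now let $x\in A\setminus F$. Then $G(x)<f(x)+\eta(x)$ and $-H(x)<\eta(x)-f(x)$. So all minimizing sequences of the two problems at $x$ are remote, apart from finitely many terms. Take one sequence for $G$, with directions $v_n$, and one for $-H$, with directions $-w_n$. By (3.1), for a small $t>0$,
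$$f(x-tv_m)\le f(x)-t+o(1),\qquad f(x+tw_n)\ge f(x)+t-o(1).$$
As $f$ is 1-Lipschitz, $(v_n)$ and $(w_n)$ are aligned. By (N), some unit functional $p$ satisfies $\langle p,v_n\rangle\to1$ and $\langle p,w_n\rangle\to1$. By (2.2), either of the two sequences determines $p$. Changing one sequence while keeping the other shows that $p$ does not depend on the choices. Hence $p\in R_X^{f+\eta}(x)$ and $-p\in R_X^{\eta-f}(x)$. Lemma 3.2 now gives the claim.

We next create slack outside $A$. Let $\theta=\frac18\arctan$, and put
$$\Theta(a,b)=\frac{a+b}2-(a-b)\,\theta\Big(\frac{a+b}2\Big),\qquad u=\Theta(G,H).$$
Then $H\le u\le G$. For $0\le a-b\le1$, the two partial derivatives of $\Theta$ are $\frac12\mp\theta-\frac12(a-b)\theta'$. Both are positive, and their sum is $1-(a-b)\theta'$. Consequently
$$\operatorname{lip}u\le1-(G-H)\,\theta'\Big(\frac{G+H}2\Big)\quad\text{on }X. \tag{3.8}$$
In particular, $u$ is 1-Lipschitz. By the claim, $u$ is strictly differentiable at each point of $A$, and $u'=f'$ on $F$.

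Apply Lemma 3.5 on $W=\Omega\setminus A$, taking for $\kappa$ the minimum of $\varepsilon/2$ and the term subtracted in (3.8). The resulting function $v$ is differentiable on $\Omega$. Its derivative is continuous at points of $A$, by Lemma 3.5(2) and the strict differentiability of $u$. Finally, $|v-f|\le\kappa+\eta\le\varepsilon$ on $W$, and $v=u=f$ off $W$. □

**Theorem 3.2** *The space $X$ has properties (W) and (M).*

*Proof* By Lemma 3.1, condition (1.2) implies (3.2). For (W), apply Theorem 3.1 with $\Omega=X$ and $F=S$ to the function given by Lemma 3.3. For (M), apply it to $f=d_S^J$ with $\Omega=X\setminus S$ and $F=\emptyset$. □

Taking $\varepsilon=d_S^3$ in Theorem 3.1 gives a smooth substitute for any perturbed distance function. The formulas of [20] remain valid for it.

**Corollary 3.1** *If $J$ is lower semicontinuous and $d_S^J$ is finite, there is a 1-Lipschitz function $v$, of class $C^1$ off $S$, with $|v-d_S^J|\le d_S^3$. At each point of $S$, the functions $v$ and $d_S^J$ have the same Fréchet and proximal subdifferentials.*

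For the present class of spaces, the next corollary removes the loss of constant in the subspace extension theorems of [1, 12].

**Corollary 3.2** *Every Lipschitz $C^1$ function on a closed subspace $Y\subset X$ extends to a $C^1$ function on $X$ with the same Lipschitz constant.*

*Proof* We may assume that the function $J$ has Lipschitz constant 1. Let $g(y)\in X^*$ be a norm-preserving extension of $J'(y)$. If $y_n\to y$, then $\|g(y_n)\|\to\|g(y)\|$ and
$$\|g(y_n)+g(y)\|\ge\|J'(y_n)+J'(y)\|\to2\|g(y)\| .$$
So $g$ is continuous by (L), and it is a Whitney derivative of $J$. Lemma 3.1, applied inside the space $Y$, gives (3.2). Now use Lemma 3.3 and Theorem 3.1. □

## 4 Necessity of the geometric conditions

In this section $X$ is an arbitrary Banach space, unless stated otherwise. We begin with two lemmas.

**Lemma 4.1** *If (L) fails, there are a unit functional $p$, unit vectors $e_k$, numbers $\varepsilon_k\in(0,1)$ tending to 0, and $c>0$ with the following properties. First, $\langle p,e_k\rangle\to1$ and $\|e_{2n-1}-e_{2n}\|\to0$. Second, for all $n$ and all $q,q'\in\mathbb B^*$,*
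$$\langle q,e_{2n-1}\rangle\ge1-\varepsilon_{2n-1},\quad\langle q',e_{2n}\rangle\ge1-\varepsilon_{2n}\quad\Longrightarrow\quad\|q-q'\|\ge c. \tag{4.1}$$

*Proof* Take $p,q_n,v_n$ violating (2.2). Passing to a subsequence, we find $c>0$ and unit vectors $h_n$ with $\langle q_n-p,h_n\rangle\ge2c$. Choose positive numbers $s_n\to0$ such that $\langle p,v_n\rangle$ and $\langle q_n,v_n\rangle$ are at least $1-s_n^2$. After discarding initial terms, $s_n\le c/4\le1/4$.

The vectors $y_n^\pm=v_n\pm s_nh_n$ satisfy
$$\|y_n^+\|+\|y_n^-\|\ge\langle q_n,y_n^+\rangle+\langle p,y_n^-\rangle\ge2-2s_n^2+2cs_n .$$
Let $e_{2n-1}$ and $e_{2n}$ be the normalizations of $y_n^+$ and $y_n^-$, and put $\varepsilon_{2n-1}=\varepsilon_{2n}=s_n^2/2$. For $q,q'$ as in (4.1),
$$2+s_n\|q-q'\|\ge\langle q,y_n^+\rangle+\langle q',y_n^-\rangle\ge2-4s_n^2+2cs_n .$$
Hence $\|q-q'\|\ge2c-4s_n\ge c$. □

**Lemma 4.2** *An Asplund space satisfying (N) is reflexive.*

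*Proof* Let $Y$ be a separable closed subspace, so that $Y^*$ is separable. By Goldstine's theorem, each $y^{**}\in Y^{**}$ of norm 1 is the weak\* limit of a sequence of unit vectors $v_n\in Y$. This sequence is aligned with itself. If $p$ is given by (N), then $\langle y^{**},p|_Y\rangle=1$. So every functional on $Y^*$ attains its norm, and $Y^*$ is reflexive by James' theorem [11]. Thus all separable closed subspaces of $X$ are reflexive, and so is $X$. □

Given aligned sequences, we shall use the numbers $\tau_n=1/n+\sup_{i,j\ge n}(2-\|v_i+w_j\|)$. They are positive, tend to 0, and satisfy
$$\|v_m+w_n\|\ge2-\tau_m-\tau_n\quad\text{for all }m,n. \tag{4.2}$$

**Theorem 4.1** *If $X$ has property (W), then (L) and (N) hold and $X$ is reflexive.*

*Proof* Suppose that (L) fails, and take $p,e_k,\varepsilon_k$ from Lemma 4.1. Necessarily $\dim X\ge2$, so there is a unit vector $e\in\ker p$. Put
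$$r_k=4^{-k}/10,\qquad a_k=4^{-k}e,\qquad b_k=a_k+r_ke_k .$$
On the closed set $S=\{0\}\cup\{a_k,b_k:k\ge1\}$, define $J(0)=J(a_k)=0$ and $J(b_k)=(1-\varepsilon_k)r_k$.

The difference quotient of $J$ on the pair $\{a_k,b_k\}$ is $1-\varepsilon_k$. On any other pair it is at most $1/6$. So the hypothesis of Remark 2.1 holds. The function $J-p$ vanishes at 0 and at each $a_k$, and it is $o(r_k)$ at $b_k$. Also, $a_k$ and $b_k$ are at distance at least $r_k$ from every other point of $S$. Hence $g\equiv p$ is a Whitney derivative of $J$, and it satisfies (1.2).

Let $u$ be given by (W). The mean value theorem yields $\xi_k\in[a_k,b_k]$ with $\langle u'(\xi_k),e_k\rangle=1-\varepsilon_k$. Since $u'(\xi_k)\to u'(0)$, this contradicts (4.1). Thus (L) holds.

Now let $(v_n)$ and $(w_n)$ be aligned. To prove (N), it suffices to find $p\in\mathbb B^*$ that tends to 1 along a subsequence of one of them. Indeed, suppose $\langle p,v_{n_k}\rangle\to1$. Unit functionals norming $v_{n_k}+w_k$ converge to $p$ by (2.2), so $\langle p,w_k\rangle\to1$. The same argument then gives $\langle p,v_k\rangle\to1$.

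We are therefore done if either sequence has a convergent subsequence. Otherwise, pass to subsequences that are $\gamma$-separated for some $\gamma\in(0,1]$, and discard initial terms so that $\tau_n\le\gamma/4$. On the uniformly discrete set $S=\{-v_n,w_n:n\geq 1\}$, put
$$J(-v_n)=2\tau_n-1,\qquad J(w_n)=1-2\tau_n .$$
Within each sequence, the difference quotients of $J$ are at most $1/2$. By (4.2),
$$0\le J(w_n)-J(-v_m)\le\|v_m+w_n\|-\tau_m-\tau_n .$$
So Remark 2.1 applies with $g\equiv0$.

Let $u$ be given by (W). Then $-2\tau_n\le u(0)\le d_S^J(0)\le2\tau_n$ for all $n$. Hence $u(0)=d_S^J(0)=0$, and $(-v_n)$ is a remote minimizing sequence of $\min_J(0,S)$. Since $u\le d_S^J$, we have $u'(0)\in\partial^Fd_S^J(0)$. Lemma 3.1 gives $\langle u'(0),v_n\rangle\to1$, which proves (N).

Finally, (L) implies that $X$ is Asplund [7]. Reflexivity follows from Lemma 4.2. □

A *facet* is a nonempty relatively open subset of a closed hyperplane that lies in the unit sphere. A strictly convex space of dimension at least two has no facet.

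**Theorem 4.2** *The following assertions hold.*

(1) *Suppose that every 1-Lipschitz function on a closed set has a 1-Lipschitz extension that is Fréchet differentiable off that set. Then (N) holds and $X$ is reflexive.*

(2) *Suppose that $X$ has property (M), and is finite-dimensional or has no facet. Then (L) holds.*

*Proof* (1) Let $(v_n)$ and $(w_n)$ be aligned. Let $S$ be the unit sphere, and let $J$ be the restriction to $S$ of
$$z\mapsto\inf_n\{\tau_n-1+\|z+v_n\|\}.$$
By (4.2), $J(-v_n)\le\tau_n-1$ and $J(w_n)\ge1-\tau_n$. It follows that $d_S^J(0)=d_S^{-J}(0)=0$. Moreover, $(-v_n)$ and $(w_n)$ are remote minimizing sequences of these two problems.

Let $p$ be the derivative at 0 of a 1-Lipschitz extension of $J$. Then $p\in\partial^Fd_S^J(0)$ and $-p\in\partial^Fd_S^{-J}(0)$. Lemma 3.1 gives (N).

Next, extend the function that equals 1 at the origin and 0 on $\{\|z\|\ge1\}$. Compose the extension with a smooth function that equals 0 near 0 and 1 near 1. The result is a Fréchet differentiable bump function, so $X$ is Asplund [7, Chapter II]. Now apply Lemma 4.2.

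(2) Suppose that (L) fails, and take $p,e_k$ from Lemma 4.1. The conclusions of that lemma survive the deletion of pairs $(e_{2n-1},e_{2n})$. As $X$ is reflexive by (1), we may assume that $e_k\to v$ weakly. Then $\|v\|=\langle p,v\rangle=1$.

If the norm coincides with $p$ near $v$, then $X$ has a facet and so is finite-dimensional. Then $e_k\to v$ in norm, and $\langle p,e_k\rangle=1$ for large $k$. This contradicts (4.1).

Otherwise there are arbitrarily small $z$ with $\|2v+z\|+\|2v-z\|>4$. Choose such vectors $z_k\to0$, with $\|z_k\|\le1/4$, and write
$$\|2v\pm z_k\|=2\pm c_k+\gamma_k,\qquad\gamma_k>0,\quad|c_k|\le\|z_k\| .$$
We make the choice inductively, so that $\|z_l\|\le\gamma_k/4$ for $l>k$. Let $q_k^\pm$ be unit functionals norming $2v\pm z_k$. Deleting further pairs, we may assume that $|\langle q_k^\pm,e_l-v\rangle|\le\gamma_k/4$ for $l\ge k$. For $k<l$, evaluation at $q_k^\pm$ gives
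$$\|e_k+e_l\pm(z_k-z_l)\|\ge2\pm c_k+\gamma_k/4\ge2\pm(c_k-c_l).$$
Hence the 1-Lipschitz function
$$f(z)=\inf_k\{c_k-1+\|z-z_k+e_k\|\}$$
satisfies $f(z_k-e_k)\le c_k-1$ and $f(z_k+e_k)\ge c_k+1$ for every $k$.

Apply (M) to the restriction of $f$ to $S=\{\|z\|\ge1/2\}$. This set contains the points $z_k\pm e_k$, so the extension $u$ has slope 1 along each segment $[z_k-e_k,z_k+e_k]$. Thus $\langle u'(z_k),e_k\rangle=1$. Since $u'(z_k)\to u'(0)$, this contradicts (4.1). □

**Corollary 4.1** *Let $X$ be separable or superreflexive, and consider the following statements.*

(a) *Conditions (L) and (N) hold.*

(b) *$X$ has property (W).*

(c) *For every open $\Omega\subset X$, every Lipschitz $u_0:\overline\Omega\to\mathbb R$ and every $\varepsilon>0$, there is $v:\overline\Omega\to\mathbb R$, of class $C^1$ on $\Omega$, with $v=u_0$ on $\partial\Omega$, $|v-u_0|\le\varepsilon$, and Lipschitz constant at most that of $u_0$.*

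(d) *$X$ has property (M).*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $X$ is finite-dimensional or has no facet, all four statements are equivalent.*

*Proof* Theorems 3.2 and 4.1 give (a) $\Leftrightarrow$ (b). To obtain (c) from (a), rescale $u_0$, extend it to $X$ by (1.1), and apply Theorem 3.1.

For (c) $\Rightarrow$ (d), take $\Omega=X\setminus S$ and $u_0=d_S^J|_{\overline\Omega}$, and extend $v$ by $J$ on $S$. The result is 1-Lipschitz, because every segment from $\Omega$ to $S$ meets $\partial\Omega$. The last assertion follows from Theorem 4.2. □

Statement (c) is the positive answer to [8, Problem 1.1] for $k=1$. In finite dimensions, (a) just says that the norm is smooth.

## 5 A characterization of reflexivity

Odell and Schlumprecht [18] proved that every separable reflexive space has an equivalent norm in which $\|v_m+v_n\|\to2$ forces a sequence of unit vectors to converge. We adapt their argument to two sequences and keep the norm smooth.

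**Lemma 5.1** *Every separable reflexive space has an equivalent norm satisfying (L) and (N).*

*Proof* Start from an equivalent norm $\|\cdot\|$ whose square is $C^1$ [7, Chapter II]. Let $\{y_k\}$ be dense in $X$, and put
$$\Phi(z)=\sum_k\frac{\|y_k+z\|^2+\|y_k-z\|^2}{2^k(1+\|y_k\|)^2}.$$
This function is even, convex, coercive and $C^1$, and it is Lipschitz on bounded sets. Let $|\cdot|$ be the equivalent norm with unit ball $\{\Phi\le\Phi(0)+1\}$. On its unit sphere $\langle\Phi'(z),z\rangle\ge1$. So $|\cdot|$ is Fréchet differentiable off 0, by the implicit function theorem.

Let $(v_n)$ and $(w_n)$ be aligned for $|\cdot|$. We show that they converge to a common limit. As $m,n\to\infty$,
$$\Phi(v_m)+\Phi(w_n)-2\Phi\Big(\frac{v_m+w_n}2\Big)\to0 .$$
Each term of the series is convex, so the same holds termwise. Consequently $\|y+v_m\|$, $\|y+w_n\|$ and $\|y+\frac12(v_m+w_n)\|$ have a common limit. This holds first for $y=y_k$, and then for every $y\in X$ by density. By convexity, $\|y+tv_m+(1-t)w_n\|$ has the same limit for each $t\in[0,1]$.

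For $b\ge0$ we may thus define $T_b(y)=\lim_n\|y+bv_n\|=\lim_n\|y+bw_n\|$. Scaling gives $\lim_{m,n}\|y+av_m+bw_n\|=T_{a+b}(y)$ for $a,b\ge0$. Letting $n\to\infty$ first, we obtain
$$\lim_mT_b(y+av_m)=T_{a+b}(y). \tag{5.1}$$
These functions are equi-Lipschitz in $(y,a,b)$, so the convergence is uniform on compact sets.

Let $v$ be the weak limit of a subsequence of $(v_n)$, and suppose that $\alpha=T_1(-v)>0$. Using (5.1), choose indices $m_1<m_2<\cdots$ from that subsequence inductively, so that
$$T_b\Big(-v+\sum_{i\le k}a_iv_{m_i}\Big)>\frac\alpha2\quad\text{whenever }a_i,b\ge0\text{ and }b+\sum_{i\le k}a_i=1 .$$
With $b=0$, this keeps all convex combinations of the $v_{m_i}$ at distance at least $\alpha/2$ from $v$. That contradicts Mazur's theorem. Hence $\alpha=0$, and both sequences converge to $v$.

A functional norming $v$ now gives (N). Finally, let $p,q_n,v_n$ be as in the hypothesis of (2.2). Then $(v_n)$ is aligned with itself, so it converges to a unit vector $v$. Thus $\langle p,v\rangle=1$ and $\langle q_n,v\rangle\to1$. Šmulyan's criterion gives $q_n\to p$, which is (L). □

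Theorems 3.2, 4.1 and 4.2(1), together with Lemma 5.1, give the following result.

**Theorem 5.1** *For a separable Banach space $X$, the following are equivalent.*

(1) *$X$ is reflexive.*

(2) *Some equivalent norm on $X$ has property (W).*

(3) *Some equivalent norm on $X$ has property (M).*

*Each of* (2) *and* (3) *implies* (1) *without separability.*

*Remark 5.1* In Section 3, separability or superreflexivity is used only through Lemma 3.4. We do not know whether (L) and (N) imply (W) in the remaining nonseparable spaces. Nor do we know whether the assumption on facets can be dropped from Theorem 4.2(2).

The last example shows that (N) cannot be omitted.

*Example 5.1* On $\ell_2$, with unit vectors $e_n$ and coordinate functionals $e_n^*$, put
$$\|x\|_0=\max\Big\{\tfrac12\|x\|_2,\ \sup_{m\ne n}(|x_m|+|x_n|)\Big\}.$$
Let $\|\cdot\|_0^*$ be the dual norm, and let $Q_k$ delete the first $k$ coordinates. Let $|\cdot|$ be the equivalent norm on $\ell_2$ whose dual norm is given by
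$$|p|_*^2=\sum_{k\ge0}2^{-k-1}\big(\|Q_kp\|_0^*\big)^2+\sum_{k\ge1}2^{-k}p_k^2 .$$
This is Kadec's construction. If $2|p|_*^2+2|q_j|_*^2-|p+q_j|_*^2\to0$, then $q_j\to p$ coordinatewise and $\|Q_kq_j\|_0^*\to\|Q_kp\|_0^*$ for each $k$. Hence $q_j\to p$ in norm. So (L) holds, and $|\cdot|$ is Fréchet smooth.

For $m\ne n$ we have
$$|p|_*^2\ge(1-2^{-n})\,p_n^2,\qquad|e_m^*+e_n^*|_*^2\le1+2^{-m}+2^{-n}.$$
Therefore $\limsup|e_n|\le1$ and $\liminf_{m\ne n}|e_m+e_n|\ge2$. The sequence $e_n/|e_n|$ is thus aligned with itself. It is weakly null, so (N) fails. By the proof of Theorem 4.2(1), some 1-Lipschitz function on the unit sphere of $(\ell_2,|\cdot|)$ has no 1-Lipschitz extension that is Fréchet differentiable at the origin.
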